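# Confidence and Entropy under Diffusion Guidance: A Short Proof for Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guidance steers a diffusion model towards a chosen class. For Gaussian mixtures, Wu, Chen, Li, Wang and Wei (2024) proved that it raises the classification confidence of the DDIM and DDPM samplers along every path, and that it lowers the differential entropy of the DDIM sampler. We give a short, self-contained proof. For confidence, one scalar differential inequality covers both samplers and can be integrated explicitly. It needs a weaker assumption on the centers, and it improves the large-guidance rates of Wu et al. to $O(1/\eta)$, where $\eta$ is the guidance strength. For entropy, a single change of variables gives an exact formula for the loss.

## 1 Introduction

Conditional diffusion models are usually sampled with an extra drift that favors the requested label (Dhariwal and Nichol, 2021; Ho and Salimans, 2022). As this drift is strengthened, the outputs become easier to classify and less varied. This paper gives an elementary account of both effects for Gaussian mixtures.

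### 1.1 Earlier analyses of guidance

Wu et al. (2024) established both effects. For confidence, they follow the inner products of the sample with differences of centers, expand the drift around an auxiliary point, bound an error term, and apply comparison theorems for ODEs and SDEs. Their rates come from further arguments, made separately for each sampler. For entropy, they find the sign of the divergence of the guidance field in a Fokker–Planck calculation, which they present as heuristic. Their rigorous proof uses limits of Jacobians of Euler schemes, local inverses, a countable covering and a sum over preimages.

Later work describes strongly guided dynamics in detail (Chidambaram et al., 2024), studies classifier probability for general data (Li and Jiao, 2025; Azangulov et al., 2025), and obtains confidence rates for variance-exploding models (Yang et al., 2026). Closest to our entropy argument, Peng and Ma (2026, Proposition 3.3) use Liouville's formula to express the local volume change of a guided flow through posterior covariances. Chen, Xu and Bu (2026) give a related identity for a Kullback–Leibler divergence.

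### 1.2 The Gaussian mixture setting

The data distribution is
$$
p_*=\sum_{j\in\mathcal Y}w_j\,\mathsf N(\mu_j,\Sigma),\qquad w_j>0,\quad \Sigma\succ0, \tag{1}
$$
on $\mathbb R^d$, with $2\le|\mathcal Y|<\infty$. We guide towards a fixed label $y$ and call the other labels *rivals*. We study the deterministic DDIM sampler (Song et al., 2021) and the stochastic DDPM sampler (Ho et al., 2020).

### 1.3 An overview of the contributions

The main result of Wu et al. consists of their Theorems 3.3 and 3.7 on confidence and their Theorem 4.2 on entropy. Theorems 1 and 4 below prove it in full.

- **Confidence.** Guidance moves the sample along a nonnegative combination of the vectors $\mu_y-\mu_j$, and their Gram matrix has nonnegative entries. Keeping only its diagonal leaves one integrable inequality for each rival. This step replaces the error expansion, both comparison theorems, the separate two-class analysis and the separate rate arguments.
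- **Entropy.** The DDIM flow is injective and has an explicit Jacobian determinant, so no approximation or covering is needed.
- **Complements.** We recover the implicit quantitative bounds of Wu et al. in continuous time, except for one DDPM bound that we disprove and repair. We also treat Euler schemes, and show that our assumption on the centers is necessary. The main proof uses none of these complements.

From Wu et al. we take the inner products to be followed, the Hessian formula, and the subtraction of the two SDEs, which occurs in their quantitative proof. Liouville's formula is classical. In generative modeling it is known as the instantaneous change of variables (Chen et al., 2018).

**Notation.** For $X$ with density $f$, write $H(X)=-\mathbb E\log f(X)$. The gradient of a vector field means its Jacobian matrix in $x$. Numbers such as "Theorem 3.3" refer to the March 2024 arXiv version of Wu et al. Our own statements carry a single number.

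## 2 Preliminaries

### 2.1 The guidance field

Time $t\in[0,T]$ runs from noise to data. Put
$$
s=s_t=e^{t-T},\qquad S_t=s^2\Sigma+(1-s^2)I,\qquad v_j=\mu_y-\mu_j .
$$
The posterior probability of label $j$ at time $t$ is
$$
\pi_j(t,x)\ \propto\ w_j\exp\Big(s\langle S_t^{-1}\mu_j,x\rangle-\tfrac12s^2\langle\mu_j,S_t^{-1}\mu_j\rangle\Big),\qquad \sum_j\pi_j=1 .
$$
The *classification confidence* is $\mathcal P(x)=\pi_y(T,x)$, and the odds against $y$ are $R=(1-\mathcal P)/\mathcal P$.

The guidance field is $g_t=\nabla\log\pi_y(t,\cdot)$. Differentiation gives
$$
g_t(x)=s\,S_t^{-1}\sum_j\pi_j(t,x)\,v_j,\qquad
\nabla g_t(x)=-s^2\,S_t^{-1}C_t(x)S_t^{-1}, \tag{2}
$$
where $C_t(x)$ is the covariance matrix of $\mu_j$ when $j$ is drawn from $\pi(t,x)$. In particular, $0\preceq C_t(x)\preceq\max_j\|\mu_j\|^2I$.

### 2.2 The guided samplers

With exact scores, classifier guidance and classifier-free guidance of strength $\eta\ge0$ define the same process:
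$$
\begin{aligned}
\mathrm dx_t&=b(t,x_t)\,\mathrm dt+\sqrt{2(\beta-1)}\,\mathrm dB_t,\\
b(t,x)&=x-\beta S_t^{-1}(x-s\mu_y)+\beta\eta\,g_t(x).
\end{aligned}\tag{3}
$$
Here $\beta=1$ gives DDIM and $\beta=2$ gives DDPM. The unguided process $z_t$ solves (3) with $\eta=0$, the same Brownian motion $B$, and initial value $z_0$. By (2), $\nabla b$ is bounded. Hence the integral form of (3) has a unique solution for every continuous path $B$.

## 3 Guidance and classification confidence

Throughout this section we assume that any two rivals subtend an angle of at most $90^\circ$ at the target center.

**Assumption A.** $\Sigma=I$ and $\kappa:=\min_{i,j\ne y}\langle v_i,v_j\rangle\ge0$.

**Remark.** Wu et al. assume $\Sigma=I$ and ask for a point $\mu_0$ such that the vectors $\nu_j=\mu_j-\mu_0$ satisfy $|\langle\nu_i,\nu_j\rangle|\le\varepsilon\le\|\nu_y\|^2/3$ for distinct labels $i,j$. (This is the form their proof uses; Section 6.1 discusses the printed wording.) Their condition implies Assumption A, since for all rivals $i,j$,
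$$
\langle v_i,v_j\rangle=\langle\nu_y-\nu_i,\nu_y-\nu_j\rangle\ge\|\nu_y\|^2-3\varepsilon\ge0 .
$$
With two classes, $\kappa=\|\mu_1-\mu_2\|^2$, so the centers are unrestricted.

### 3.1 One argument for both samplers

**Theorem 1.** *Suppose that Assumption A holds and that $\langle v_j,x_0-z_0\rangle\ge0$ for all $j$. Then for either sampler, every noise path, every $\eta\ge0$ and every $t\in[0,T]$,*
$$
R(x_t)\le\frac{R(z_t)}{1+\eta c_t},\qquad
c_t:=\min_{j\ne y}\ \beta\|v_j\|^2\int_0^t s_\tau^{\beta}\,\pi_j(\tau,z_\tau)\,\mathrm d\tau .
$$
*In particular, $\mathcal P(x_t)\ge\mathcal P(z_t)$.*

*Proof.* Since $S_t=I$, the definition of $\pi$ gives, for any points $x,z$,
$$
\pi_j(t,x)=\frac{\pi_j(t,z)\,e^{-s\langle v_j,x-z\rangle}}{\sum_i\pi_i(t,z)\,e^{-s\langle v_i,x-z\rangle}} . \tag{4}
$$
Take $t=T$, divide by the case $j=y$, and sum over the rivals. This yields
$$
R(x)\le R(z)\exp\Big(-\min_{j\ne y}\langle v_j,x-z\rangle\Big). \tag{5}
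$$

Now set $m_j(t)=s^{\beta-1}\langle v_j,x_t-z_t\rangle$. The noise cancels in $x_t-z_t$, which therefore has derivative $(1-\beta)(x_t-z_t)+\beta\eta g_t(x_t)$. By (2),
$$
m_j'=\beta\eta\,s^\beta\sum_i\pi_i(t,x_t)\langle v_i,v_j\rangle . \tag{6}
$$
Every term is nonnegative, so $m_j\ge0$ for all $j$ and $t$. Consequently the denominator of (4) at $(x_t,z_t)$ is at most $1$. As $s\le s^{\beta-1}$, we get $\pi_j(t,x_t)\ge\pi_j(t,z_t)e^{-m_j}$. Keeping only the term $i=j$ in (6) gives
$$
(e^{m_j})'\ge\beta\eta\,s^\beta\|v_j\|^2\pi_j(t,z_t).
$$
Integration gives $e^{m_j(t)}\ge1+\eta c_t$ for every rival $j$. Since $\langle v_j,x_t-z_t\rangle\ge m_j(t)$, the theorem follows from (5). $\square$

The last assertion contains Theorems 3.3 and 3.7 of Wu et al. and the first parts of their two-class Theorems 3.9 and 3.10.

The constant $c_T$ does not depend on $\eta$, and it is positive unless a rival has the same center as $y$. So, with the initial values and noise path fixed,
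$$
1-\mathcal P(x_T)=O(1/\eta).
$$
This implies their rates $O(\eta^{-1}\log\eta)$ for DDIM, with any positive leading constant, and $O\big(\eta^{-e^{-T}}(\log\eta)^{2e^{-T}}\big)$ for DDPM. For DDPM the order $1/\eta$ is exact, as we check in Appendix A.2.

### 3.2 The implicit bounds

Wu et al. also give implicit bounds on the gain in log-odds, $G=\log\big(R(z_T)/R(x_T)\big)$. Define
$$
\mathcal F(p,u)=\frac{(1-p)e^{-u}}{p+(1-p)e^{-u}},\qquad
\xi=\min_{j\ne y}\frac{w_j}{w_y+w_j},\qquad
\Delta=\max_j\big|\|\mu_y\|^2-\|\mu_j\|^2\big|,
$$
$$
m=\min_{j\ne y}\langle v_j,x_0-z_0\rangle,\qquad
\bar p=\max_{t\le T,\ j\ne y}\frac{\pi_y(T,z_t)}{\pi_y(T,z_t)+\pi_j(T,z_t)} .
$$

**Proposition 2.** *Under the hypotheses of Theorem 1,*
$$
\begin{aligned}
\text{DDIM:}\quad&G\ge m+\eta\kappa(1-e^{-T})\min\{\mathcal F(\mathcal P(z_T),G),\,\xi\},\\
\text{DDPM:}\quad&G\ge e^{-T}m+\eta\kappa(1-e^{-2T})e^{-\Delta/8}\min\{\mathcal F(\bar p,e^TG),\,\xi\}.
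\end{aligned}
$$

The proof is in Appendix A.1. Each bound has the form $G\ge h(G)$ with $h$ nonincreasing. Hence $G\ge\mathcal U$ whenever $\mathcal U<h(\mathcal U)$, which is how Wu et al. phrase their conclusions.

The DDIM bound implies the first part of their Theorem 3.6, whose condition on $\mathcal U$ we read as holding for every rival. It also removes their factor $e^{-\Delta/8}$ and their maximum over time. For two classes, $\bar p=\max_t\mathcal P(z_t)$, and the proposition gives the remaining parts of their Theorems 3.9 and 3.10. Their Theorem 3.8 has $\max_t\mathcal P(z_t)$ in place of $\bar p$ for any number of classes. Section 6.2 shows that this version is false.

## 4 Guidance and distribution diversity

We now take $\beta=1$ and allow arbitrary centers and any $\Sigma\succ0$. We need two facts from calculus, both proved in Appendix B.

**Lemma 3.**

1. *(Change of variables.) Let $\Phi:\mathbb R^d\to\mathbb R^d$ be injective and $C^1$, with $\det\nabla\Phi>0$ and $\log\det\nabla\Phi$ bounded. If $X$ has a density and finite entropy, then so does $\Phi(X)$, and $H(\Phi(X))=H(X)+\mathbb E\log\det\nabla\Phi(X)$.*
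2. *(Liouville's formula.) Let $b$ and $\nabla b$ be continuous on $[0,T]\times\mathbb R^d$, with $\nabla b$ bounded. The flow $\Phi_t:x_0\mapsto x_t$ of $\dot x=b(t,x)$ is injective and $C^1$, and $\det\nabla\Phi_t(x_0)=\exp\int_0^t\operatorname{tr}\nabla b(\tau,x_\tau)\,\mathrm d\tau$.*

**Theorem 4.** *Consider the DDIM sampler for model (1). Suppose that $x_0$ and $z_0$ have densities and finite entropies. Then so do $x_t$ and $z_t$ for all $t\in[0,T]$, and*
$$
H(z_t)-H(x_t)=H(z_0)-H(x_0)+\eta\int_0^ts_\tau^2\,\mathbb E\operatorname{tr}\big(S_\tau^{-1}C_\tau(x_\tau)S_\tau^{-1}\big)\,\mathrm d\tau .
$$
*In particular, $H(x_0)\le H(z_0)$ implies $H(x_t)\le H(z_t)$.*

*Proof.* The matrix $\nabla b=I-S_t^{-1}+\eta\nabla g_t$ is continuous and bounded. Lemma 3 therefore gives
$$
H(x_t)=H(x_0)+\int_0^t\operatorname{tr}(I-S_\tau^{-1})\,\mathrm d\tau+\eta\int_0^t\mathbb E\operatorname{tr}\nabla g_\tau(x_\tau)\,\mathrm d\tau .
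$$
Subtract this from the same identity for $z_t$, where $\eta=0$, and insert (2). The resulting integrand is nonnegative because $C_\tau\succeq0$. $\square$

This is Theorem 4.2 of Wu et al. under the same hypotheses. The identity is the one suggested by their Fokker–Planck calculation. We never differentiate the density, so it needs no smoothness or decay.

## 5 Guidance in the discretized process

Both comparisons also hold step by step. Fix $0=t_0<\dots<t_K\le T$ with $K\ge1$, put $\delta_k=t_{k+1}-t_k$, and let
$$
X_{k+1}=X_k+\delta_kb(t_k,X_k)+\sqrt{2(\beta-1)\delta_k}\,W_k ,
$$
where the $W_k$ are independent standard Gaussian vectors. Let $Z_k$ be the unguided scheme with the same $W_k$.

**Theorem 5.**

1. *Suppose that Assumption A holds, that $\langle v_j,X_0-Z_0\rangle\ge0$ for all $j$, and that $(\beta-1)\delta_k\le1$ for all $k$. Then $\mathcal P(X_k)\ge\mathcal P(Z_k)$ for all $k$. If the step-size inequalities are strict and $v_j\ne0$ for every rival, then $R(X_K)\le e^{-c\eta}R(Z_K)$ with $c>0$ independent of $\eta$.*
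2. *Let $\beta=1$ and $\sigma=\min\{\lambda_{\min}(\Sigma),1\}$. Suppose that for all $k$,*
$$
1+\delta_k>\delta_k/\sigma+\delta_k\eta\max_j\|\mu_j\|^2/\sigma^2 .
$$
*If $X_0,Z_0$ have densities and finite entropies with $H(X_0)\le H(Z_0)$, then $H(X_k)\le H(Z_k)$ for all $k$.*

The proof is in Appendix C. The theorem gives the comparisons and rates in Theorems 5.1–5.3 of Wu et al., and it uses only the first of their two step-size conditions for entropy. The restriction $\delta_k\le1$ for DDPM is implicit in their induction. We do not revisit their implicit bounds in discrete time.

## 6 Two examples on the limits of the results

### 6.1 Obtuse angles

The angle condition characterizes the centers for which the confidence comparison holds for all weights.

**Proposition 6.** *Let $\Sigma=I$ and $\langle v_1,v_2\rangle<0$ for two rivals $1,2$. There are positive weights and a point $x_0=z_0$ such that, for either sampler and any $\eta>0$, we have $\mathcal P(x_t)<\mathcal P(z_t)$ for all sufficiently small $t>0$.*

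The proof is in Appendix D.1. This proposition also determines how Assumption 3.1 of Wu et al. must be read. As printed, it bounds $|\langle\nu_y,\nu_j\rangle|$ for all $j$, which cannot hold at $j=y$. Merely excluding $j=y$ is not enough. The centers $\mu_y=(1,0)$ and $\mu_{1,2}=(0,\pm2)$ would then qualify with $\mu_0=0$, although $\langle v_1,v_2\rangle=-3$. Their error estimate uses all pairs of distinct labels, and that is our reading in Section 3.

### 6.2 A rival that appears late

The implicit DDPM bound in their Theorem 3.8 fails when a rival is negligible along most of the path but matters at the end.

**Proposition 7.** *Take three orthonormal centers, equal weights, $\Sigma=I$, $T<\log2$ and $x_0=z_0=0$. Fix $\gamma\in(1/2,e^{-T})$. For every sufficiently large $\eta$, with positive probability the DDPM sampler satisfies*
$$
G<\gamma\log\eta\qquad\text{and}\qquad\max_t\mathcal P(z_t)\le(1+e^{-1})^{-1}.
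$$

The proof is in Appendix D.2. This mixture satisfies the assumption of Wu et al. with $\mu_0=0$ and $\varepsilon=1/6$. Put $\mathcal U=\gamma\log\eta$. On the event above, the right side of their condition on $\mathcal U$ is at least a positive constant times $\eta^{1-\gamma e^T}$, which exceeds $\mathcal U$ for large $\eta$. Their bound would thus give $G\ge\mathcal U$, which is false. The rate stated in the same theorem remains true, by Theorem 1.

## 7 Concluding discussion

Both effects of guidance can be read from (2). The guidance field is a nonnegative combination of vectors pointing from the rivals to the target, and this raises confidence. Its Jacobian is minus a covariance matrix, and this lowers entropy.

Our entropy argument needs a deterministic flow, so it does not answer the question of Wu et al. about the entropy of DDPM. It would also be useful to know which mixtures with obtuse angles still gain confidence on average.

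## Appendix A. Further proofs on confidence

### A.1 Proof of Proposition 2

By (6), $m_j'\ge\beta\eta s^\beta\kappa\,(1-\pi_y(t,x_t))$ for every rival $j$. Integrating and using (5),
$$
G\ge\min_{j\ne y}m_j(T)\ge e^{-(\beta-1)T}m+\eta\kappa(1-e^{-\beta T})\min_t\big(1-\pi_y(t,x_t)\big). \tag{7}
$$

It remains to bound $1-\pi_y$ from below. Write $a_j=w_j/w_y$, $\Delta_j=\|\mu_y\|^2-\|\mu_j\|^2$ and $r_j(x)=e^{\Delta_j/2-\langle v_j,x\rangle}$. Then
$$
R(x)=\sum_{j\ne y}a_jr_j(x),\qquad
\frac{\pi_j}{\pi_y}(t,x)=a_j\,r_j(x)^s\,e^{-s(1-s)\Delta_j/2}. \tag{8}
$$
Since $r^s\ge\min\{r,1\}$,
$$
\sum_{j\ne y}a_jr_j(x)^s\ge\min\Big\{R(x),\ \min_{j\ne y}a_j\Big\}. \tag{9}
$$
We convert odds to probabilities with the increasing map $\varphi(r)=r/(1+r)$.

*DDIM.* Here $\dot x_t=s\mu_y+\eta g_t(x_t)$, with $\langle v_j,g_t\rangle\ge0$ and $2\langle v_j,\mu_y\rangle=\Delta_j+\|v_j\|^2\ge\Delta_j$. Hence $\langle v_j,x_T-x_t\rangle\ge(1-s)\Delta_j/2$. By (8), this says that $(\pi_j/\pi_y)(t,x_t)\ge a_jr_j(x_T)^s$. Summing, using (9) and applying $\varphi$, we get
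$$
1-\pi_y(t,x_t)\ge\min\{1-\mathcal P(x_T),\xi\}.
$$
Insert this in (7) and note that $1-\mathcal P(x_T)=\mathcal F(\mathcal P(z_T),G)$.

*DDPM.* We have $s(1-s)\le1/4$, and $\varphi(cr)\ge c\varphi(r)$ for $0\le c\le1$. So (8) and (9) give the following estimate, also found in Wu et al.:
$$
1-\pi_y(t,x_t)\ge e^{-\Delta/8}\min\{1-\mathcal P(x_t),\xi\}.
$$
By (7), some rival $j$ has $m_j(T)\le G$. Since $m_j$ is nonnegative and nondecreasing, $\langle v_j,x_t-z_t\rangle\le e^TG$ for all $t$. Thus $R(x_t)\ge a_jr_j(z_t)\exp(-e^TG)$, and so $1-\mathcal P(x_t)\ge\mathcal F(\bar p,e^TG)$. Insert both estimates in (7). $\square$

### A.2 Exactness of the DDPM rate

Let $\beta=2$ and $\psi=\sum_{j\ne y}e^{-m_j}$. By (4),
$$
\pi_j(t,x_t)\le\frac{\pi_j}{\pi_y}(t,x_t)=\frac{\pi_j}{\pi_y}(t,z_t)\,e^{-m_j(t)} . \tag{10}
$$
So (6) gives $m_j'\le C\eta\psi$, where $C$ depends only on the model and the unguided path. Then $(1/\psi)'\le C\eta$, whence $1/\psi(T)\le1/\psi(0)+CT\eta$. By the equality in (10), $R(x_T)$ is at least a positive constant times $\psi(T)$. Therefore $1-\mathcal P(x_T)\ge c/\eta$ for some $c>0$ and all $\eta\ge1$. $\square$

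## Appendix B. Proof of Lemma 3

For the first part, let $f$ be the density of $X$. By the substitution rule, $\Phi(X)$ has a density $\tilde f$ with $\tilde f(\Phi(x))=f(x)/\det\nabla\Phi(x)$. Take $-\mathbb E\log$ of both sides at $x=X$.

For the second part we recall the textbook argument (Hartman, 1964, Chapter V). Since $b$ is Lipschitz, solutions exist on $[0,T]$, depend continuously on the initial point, and are unique in both directions of time. In particular, $\Phi_t$ is injective. The difference $\Phi_t(x')-\Phi_t(x)$ solves the linear equation with coefficient
$$
M_t(x,x')=\int_0^1\nabla b\big(t,(1-\theta)\Phi_t(x)+\theta\Phi_t(x')\big)\,\mathrm d\theta .
$$
It therefore equals $J_t(x,x')(x'-x)$, where $\dot J=MJ$ and $J_0=I$. As $M$ is bounded and jointly continuous, Gronwall's inequality shows that $J_t$ is continuous in $(x,x')$. Hence $\Phi_t$ is $C^1$ with $\nabla\Phi_t(x)=J_t(x,x)$. Finally, integrate $(\det J)'=(\operatorname{tr}M)\det J$. $\square$

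## Appendix C. Proof of Theorem 5

For the first part, $D_k=X_k-Z_k$ satisfies
$$
D_{k+1}=\big(1-(\beta-1)\delta_k\big)D_k+\beta\eta\,\delta_ks_{t_k}\sum_i\pi_i(t_k,X_k)v_i .
$$
By induction, $\langle v_j,D_k\rangle\ge0$ for all $j$ and $k$, and (5) gives the comparison. Keeping only the term $i=j$ of the first step,
$$
\langle v_j,D_K\rangle\ge\beta\eta\,\delta_0e^{-T}\pi_j(0,X_0)\|v_j\|^2\prod_{k=1}^{K-1}\big(1-(\beta-1)\delta_k\big).
$$
The exponential rate now follows from (5).

For the second part, let $F_k(x)=x+\delta_kb(t_k,x)$ and $L_k=I+\delta_k(I-S_{t_k}^{-1})$. Since $S_t\succeq\sigma I$, formula (2) and the step-size condition give $cI\preceq\nabla F_k\preceq L_k$ for some $c>0$. Hence $\langle F_k(x)-F_k(x'),x-x'\rangle\ge c\|x-x'\|^2$, so $F_k$ is injective. Also $c^d\le\det\nabla F_k\le\det L_k$. The first part of Lemma 3 gives $H(X_{k+1})\le H(X_k)+\log\det L_k$, with equality for the unguided scheme. Induction finishes the proof. $\square$

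## Appendix D. Proofs for the examples

### D.1 Proof of Proposition 6

If $x_0=z_0$, then $x_t-z_t=\beta\eta t\,g_0(x_0)+o(t)$. Since $\nabla\log\mathcal P=g_T$ is continuous,
$$
\log\mathcal P(x_t)-\log\mathcal P(z_t)=\beta\eta t\,\langle g_T(x_0),g_0(x_0)\rangle+o(t).
$$
It suffices to make this inner product negative.

First give weight zero to all labels other than $y,1,2$. The inner product is then a positive multiple of $\langle v_1+\rho_T^{-1}v_2,\ \rho_0v_1+v_2\rangle$, where $\rho_t=(\pi_1/\pi_2)(t,x_0)$. Fix $\theta\in(e^{-T},1)$. Choose $w_1/w_2=e^{-\theta L}$ and $x_0$ with $\langle\mu_1-\mu_2,x_0\rangle=L$. Then $\log\rho_t=(s_t-\theta)L+O(1)$, so $\rho_T\to\infty$ and $\rho_0\to0$ as $L\to\infty$. For large $L$, the inner product thus has the sign of $\langle v_1,v_2\rangle$. By continuity, it stays negative when the other labels receive small positive weights. $\square$

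### D.2 Proof of Proposition 7

Call the rivals $1$ and $2$. Here $\|v_j\|^2=2$, $\langle v_1,v_2\rangle=1$ and $(\pi_j/\pi_y)(t,x)=e^{-s\langle v_j,x\rangle}$. Put
$$
\lambda_j(t)=2\eta\int_0^ts_\tau^2\pi_j(\tau,x_\tau)\,\mathrm d\tau,\qquad
I_j=\int_0^Te^{-s_t\langle v_j,z_t\rangle}\,\mathrm dt .
$$
By (6), $m_1=2\lambda_1+\lambda_2$ and $m_2=\lambda_1+2\lambda_2$. By (10), $\lambda_j'\le2\eta\,e^{-s\langle v_j,z_t\rangle}e^{-2\lambda_j}$. Hence $e^{2\lambda_j(T)}\le1+4\eta I_j$.

Consider the event
$$
E=\Big\{I_1<1/\eta,\quad|\langle v_1,z_T\rangle|<1,\quad\max_t|\langle v_2,z_t\rangle|<1\Big\}.
$$
These conditions define an open set of paths in the uniform norm. The set is nonempty: keep $\langle v_2,z_t\rangle=0$, and let $\langle v_1,z_t\rangle$ rise quickly to a large value and return to zero just before $T$. The map $B\mapsto z$ is continuous and onto the continuous paths starting at $0$, and Wiener measure has full support. So $E$ has positive probability.

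On $E$ we have $R(z_t)\ge e^{-1}$ for all $t$, which is the claimed bound on $\mathcal P(z_t)$. We also have $R(z_T)\le2e$ and $R(x_T)\ge e^{-1-m_1(T)}$. Therefore
$$
G\le\log(2e^2)+2\lambda_1(T)+\lambda_2(T)\le\log(10e^2)+\tfrac12\log(1+4eT\eta).
$$
Since $\gamma>1/2$, this is less than $\gamma\log\eta$ for large $\eta$. $\square$
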